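# Inverse-Quadratic Learning Rates Guarantee Average Feasibility in Convex Safe Reinforcement Learning Exactly When There Are at Most Two Constraints or the Norm Is Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

In one version of the adaptive primal-dual (APD) method of Chen et al., the policy learning rate decays as the inverse square of a weighted $\ell_1$ norm of the Lagrangian multipliers. The method is claimed to be feasible on average. We determine when such a guarantee holds. We consider exact gradients, convex costs on a compact convex parameter set, a strictly feasible policy, a constant dual step, and any learning rate asymptotic to $N(\lambda)^{-2}$ for a monotone norm $N$. Average feasibility holds on all such problems if and only if there are at most two constraints or $N$ is a multiple of the Euclidean norm on the nonnegative orthant. In every other case, and for every dual step, we construct a smooth, strongly convex problem on which the cumulative violation of every constraint grows linearly, starting from zero multipliers. The published guarantee therefore fails from three constraints on, and a change of norm repairs it. We also find, up to a factor depending only on $N$, the largest dual step that is always safe for a non-Euclidean norm with three or more constraints.

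## 1 Introduction

Reinforcement learning (RL) trains an agent to maximize its cumulative reward. An agent acting in a physical system must also respect safety requirements. Safe RL (SRL) commonly expresses these as bounds on expected cumulative costs in a Constrained Markov Decision Process (CMDP) [2].

Primal-dual methods solve CMDPs by alternating a policy gradient step with an update of the Lagrangian multipliers (LMs). Since the curvature of the Lagrangian grows with the LMs, Chen et al. [1] adapt the policy learning rate (LR) to them. They derive an inverse-linear rule, *InvLin*, and an inverse-quadratic rule, *InvQua*. Their Theorem 4 asserts feasibility on average for any number of constraints. We find how far this guarantee extends for inverse-quadratic LRs.

### 1.1 Related Work

**1.1.1 Feasibility Guarantees.** The primal-dual gradient method goes back to Arrow, Hurwicz and Uzawa [3]; see [4] for its continuous-time convergence with constant gains. Strict feasibility is used to bound the LMs in [5], where the Lagrangian is minimized exactly, and in [6], where the primal step does not depend on the LMs. Our Theorem 1 adapts this kind of drift argument. In SRL, [7] projects the LM onto a bounded interval. Steps that are inverse-linear in the LMs appear in the rescaled objective of [8] and in the extrapolated method of [9]. These works do not treat inverse-quadratic LRs.

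**1.1.2 Instability of Primal-Dual Methods.** Without strict convexity, primal-dual iterates can oscillate forever [10, 11]. Oscillations with bounded LMs are still feasible on average. Unequal LRs can destabilize learning in general games [12]. The closest mechanism to ours is that of Baelde [13], who finds parametric resonance in a linearized primal-dual loop driven by a time-varying environment. Our problem is stationary, and the algorithm drives the resonance through its own LR. The resulting force is nonconservative, like the curl forces of Berry and Shukla [14]. We analyze it by classical averaging [15].

### 1.2 Main Contribution

For convex, strictly feasible problems on a compact parameter set, with exact gradients, we characterize the monotone norms whose inverse-quadratic LRs are always feasible on average. With at most two constraints, all of them are. With three or more, only multiples of the Euclidean norm are. This refutes Theorem 4 of [1] for *InvQua*, even under the smoothness and strong convexity assumed there. In the safe cases we prove that the cumulative violation is bounded above. We also give a condition on the dual LR that makes every norm safe, with a matching counterexample up to a norm-dependent factor.

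## 2 Safe Reinforcement Learning

Let $\pi_\theta$ be a policy with expected discounted return $J_R(\pi_\theta)$ and expected discounted costs $J_C(\pi_\theta)\in\mathbb R^m$. Given thresholds $\mathbf d$, write
$$f(\theta)=-J_R(\pi_\theta),\qquad g(\theta)=J_C(\pi_\theta)-\mathbf d .$$
The SRL problem is to minimize $f$ over $\Theta$ subject to $g\le0$. Its Lagrangian is $\mathcal L(\theta,\lambda)=f(\theta)+\lambda^Tg(\theta)$. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** The set $\Theta$ is compact and convex, with diameter $D$. The functions $f$ and $g_i$ are continuously differentiable, each $g_i$ is convex, and $B=\max_\Theta\|g\|$.

**Assumption 2.** There are $\tilde\theta\in\Theta$ and $\delta>0$ such that $g_i(\tilde\theta)\le-\delta$ for all $i$.

Chen et al. assume bounded costs and a Lagrangian that is smooth and strongly convex in $\theta$. Convexity for all $\lambda\ge0$ makes each $g_i$ convex. A bounded convex function on the whole space is constant, which is why we work on a compact set. Assumption 2 is used in their proof of feasibility.

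Every such pair $(f,g)$ arises from a one-state CMDP, up to an additive constant in $f$. Take $B'>\max_\Theta\max(|f|,\|g\|)$ and actions $(a_0,\dots,a_m)\in\{0,1\}^{m+1}$. Let $\pi_\theta$ draw the bits independently, with means $\frac12-\frac{f(\theta)}{2B'}$ for $a_0$ and $\frac12+\frac{g_i(\theta)}{2B'}$ for $a_i$. With discount factor $\gamma$, use the reward $2B'(1-\gamma)a_0$, the costs $2B'(1-\gamma)a_i$ and the thresholds $B'$.

## 3 Adaptive Primal-Dual Algorithm

### 3.1 Motivation

Given $\theta_0\in\Theta$, $\lambda_0\ge0$ and a dual LR $\zeta>0$, APD iterates
$$\theta_{k+1}=\Pi_\Theta\big(\theta_k-\eta(\lambda_k)\nabla_\theta\mathcal L(\theta_k,\lambda_k)\big),\qquad \lambda_{k+1}=[\lambda_k+\zeta g(\theta_{k+1})]_+ .\tag{1}$$
The projection $\Pi_\Theta$ is absent from [1] and is never active in our counterexamples. A run is *feasible on average* if $\limsup_K\frac1K\sum_{k=1}^Kg_i(\theta_k)\le0$ for all $i$. The dual update gives
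$$\sum_{k=1}^Kg(\theta_k)\le\frac{\lambda_K-\lambda_0}{\zeta},\tag{2}$$
with equality if the truncation $[\cdot]_+$ is never active.

**Assumption 3.** The LR $\eta:\mathbb R^m_+\to(0,\infty)$ satisfies $\eta(\lambda)N(\lambda)^2\to1$ as $\|\lambda\|\to\infty$. Here $N$ is a norm that is monotone, meaning $N(\lambda)\le N(\lambda')$ whenever $0\le\lambda\le\lambda'$.

We call $N$ *Euclidean* if it is a constant multiple of $\|\cdot\|$ on $\mathbb R^m_+$. The *InvQua* rule of [1] is
$$\eta(\lambda)=\frac{\mu}{2(L_R+L_C^T\lambda)^2},\tag{3}$$
where $\mu$ is the strong convexity constant, and $L_R$ and $L_{C_i}$ are Lipschitz constants of $\nabla f$ and $\nabla g_i$. If all $L_{C_i}>0$, it satisfies Assumption 3 with $N(\lambda)=\sqrt{2/\mu}\,\sum_iL_{C_i}|\lambda_i|$.

All norms are equivalent, so one might expect the choice of $N$ to affect only constants. The informal reason it matters is as follows. Put $r=\|\lambda\|$ and $w=\lambda/r$. For large $r$, the variables $\theta$, $w$ and $\log r$ all move at speed $1/r$. The energy $E=\frac12\|\theta-\tilde\theta\|^2$ then obeys, approximately,
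$$dE\le-\frac{d\log r}{\zeta N(w)^2}.$$
If $N(w)$ is constant, growth of $\log r$ must be paid for from a bounded supply of energy. Otherwise the exchange rate depends on $w$, and a cycle might restore $E$ while increasing $r$. The question is whether a convex problem can sustain such a cycle.

### 3.2 Inverse-Quadratic Learning Rate

Assumption 3 is in force from now on. Let $\mathbb S=\{w\ge0:\|w\|=1\}$ and define
$$r_k=\|\lambda_k\|,\quad w_k=\frac{\lambda_k}{r_k},\quad p_k=\frac{\lambda_{k+1}-\lambda_k}{\zeta},\quad E_k(\theta)=\tfrac12\|\theta_k-\theta\|^2 .$$
Note that $p_k\ge g(\theta_{k+1})$ and $\|p_k\|\le B$. The following lemma makes the energy balance precise.

**Lemma 1.** *Under Assumption 1, for every $\theta\in\Theta$,*
$$E_{k+1}(\theta)-E_k(\theta)\le\frac{w_k^T(g(\theta)-p_k)+o(1)}{r_kN(w_k)^2},\tag{4}$$
$$\log\frac{r_{k+1}}{r_k}=\frac{\zeta w_k^Tp_k+o(1)}{r_k},\qquad\|w_{k+1}-w_k\|\le\frac{\zeta B+o(1)}{r_k}.\tag{5}$$
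*Here $o(1)\to0$ as $r_k\to\infty$, uniformly in $\theta$, $\theta_k$ and $w_k$.*

*Proof.* Let $\eta_k=\eta(\lambda_k)=(1+o(1))/(r_kN(w_k))^2$. The gradient of the Lagrangian is $O(r_k)$, so the primal step has length $O(1/r_k)$. Nonexpansiveness of $\Pi_\Theta$, convexity of the $g_i$ and boundedness of $\nabla f$ give
$$E_{k+1}(\theta)-E_k(\theta)\le\eta_k\lambda_k^T(g(\theta)-g(\theta_k))+O(r_k^{-2}).$$
We have $g(\theta_{k+1})-g(\theta_k)=O(1/r_k)$. Moreover, $p_k$ differs from $g(\theta_{k+1})$ only in coordinates where $\lambda_k$ is at most $\zeta B$. Hence $w_k^Tg(\theta_k)=w_k^Tp_k+O(1/r_k)$, which proves (4). The statements in (5) are first-order expansions of $\log\|\lambda\|$ and $\lambda/\|\lambda\|$. $\square$

For a large level $\Lambda$, call $[k_0,k_1)$ an *excursion* if $r_k\ge\Lambda$ for $k_0\le k<k_1$. Since $|r_{k+1}-r_k|\le\zeta B$, the LMs are bounded as soon as $r_{k_1}/r_{k_0}$ is bounded over all excursions. By (2), the cumulative violation is then bounded above.

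Let $M_N$ be the Lipschitz constant of $N^2$ on $\mathbb S$. It vanishes exactly when $N$ is Euclidean, which includes the case $m=1$.

**Theorem 1.** *Under Assumptions 1 and 2, the LMs of every run are bounded if*
$$\zeta M_NBD^2<2\delta .\tag{6}$$
*In particular, if $N$ is Euclidean, they are bounded for every $m$ and every $\zeta>0$.*

*Proof.* Let $H_k=N(w_k)^2E_k(\tilde\theta)+\zeta^{-1}\log r_k$. We have $w_k^Tg(\tilde\theta)\le-\delta$ and $0\le E_k\le D^2/2$. Lemma 1 therefore gives
$$H_{k+1}-H_k\le\frac{\frac12\zeta M_NBD^2-\delta+o(1)}{r_k}.$$
For large $\Lambda$, the sequence $H_k$ is nonincreasing on every excursion. Thus $\log(r_{k_1}/r_{k_0})\le\frac12\zeta D^2\max_{\mathbb S}N^2$. $\square$

With two constraints, condition (6) can be dropped.

**Theorem 2.** *Let $m=2$. Under Assumptions 1 and 2, the LMs of every run are bounded, for every monotone norm $N$ and every $\zeta>0$.*

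*Proof.* The proof is given in Section 6.2. $\square$

That proof uses the fact that the direction $w_k$ has only one degree of freedom. A third constraint lets the direction move around a loop, and this defeats every non-Euclidean norm.

**Theorem 3.** *Let $m\ge3$, let $N$ be non-Euclidean, and let $\zeta,\mu,\ell>0$. There are problems satisfying Assumptions 1 and 2, with $f(\theta)=\frac\mu2\|\theta-\theta^\circ\|^2$ and every $\nabla g_i$ $\ell$-Lipschitz, and runs of (1) in which neither projection is ever active and*
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^Kg_i(\theta_k)\ge\frac\delta2\qquad\text{for all }i=1,\dots,m.\tag{7}$$
*More precisely, each of the following can be arranged.*

*(a) We have $\Theta\subset\mathbb R^3$, and (7) holds for $\lambda_0=0$ and every $\theta_0$ in a neighborhood of $\theta^\circ$.*

*(b) We have $\Theta\subset\mathbb R^2$, and (7) holds for $\theta_0=\theta^\circ$ and some $\lambda_0>0$. The ratio $\delta/B$ is as small as desired, and $\zeta M_NBD^2\le C_N\delta$ for a constant $C_N$ depending only on $N$.*

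*Proof.* The construction occupies Section 4. $\square$

Part (b) shows that (6) is optimal up to a factor depending only on $N$. Together, the three theorems give the characterization.

**Corollary 1.** *Fix $m$, $\zeta>0$ and an LR satisfying Assumption 3. All runs of APD on all problems satisfying Assumptions 1 and 2 are feasible on average if and only if $m\le2$ or $N$ is Euclidean. The equivalence remains true for smooth problems with a strongly convex Lagrangian and $\lambda_0=0$.*

For rule (3), take $\ell=\min_iL_{C_i}$ in Theorem 3(a). Average feasibility then fails for every $m\ge3$ and every choice of $L_R\ge\mu>0$, $L_C>0$ and $\zeta>0$. The gap in [1] is in its supplementary Lemma 3. There, an upper bound on the LMs requires a lower bound on the dual function, but an upper bound is used.

Theorem 1 supplies a repair:
$$\eta(\lambda)=\frac{\mu}{2(L_R+\|L_C\|\,\|\lambda\|)^2}.\tag{8}$$
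By the Cauchy–Schwarz inequality, this is (3) with a larger, still valid, smoothness bound. Under Assumptions 1 and 2 it is feasible on average for all $m$ and $\zeta$.

## 4 Counterexample

### 4.1 Environment

The function $N(\lambda)/\|\lambda\|$ is locally Lipschitz and nonconstant on the open orthant. By Rademacher's theorem, it is differentiable with nonzero gradient at some point. It is homogeneous of degree zero, so we may take that point to be a unit vector $u>0$, and the gradient there is orthogonal to $u$.

Let $v_2$ be the unit vector along this gradient. Since $m\ge3$, there is a unit vector $v_1$ orthogonal to $u$ and $v_2$. Put $U=[v_1\ v_2]$ and $n=N(u)$. For some $\beta>0$,
$$\frac{n^2}{N(u+\varepsilon Uz)^2}=1-20\beta\varepsilon z_2+o(\varepsilon)\tag{9}$$
as $\varepsilon\to0$, uniformly over $z\in\mathbb R^2$ with $\|z\|\le2$.

Define
$$A=\operatorname{diag}(1,2),\qquad P(x)=[2x_1^2-x_2]_+^2+\tfrac8{15}x_1^6 .$$
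The function $P$ is convex, and its gradient is Lipschitz on bounded sets.

We choose $\varepsilon>0$ small depending only on $N$. We then choose $\omega>0$ small depending on all other data. Let $\rho=\varepsilon/(n\sqrt\zeta)$, and write $\theta=(\rho x_1,\rho x_2,y)$. The problem is
$$\Theta=\{|x_1|\le2,\ |x_2|\le2,\ |y|\le2/\omega\},\qquad\theta^\circ=(\rho,\rho,1/\omega),$$
$$g(\theta)=\frac\omega\zeta\Big(\varepsilon UAx+\beta\varepsilon^3\big(P(x)-\tfrac15\big)u\Big)+\frac\ell2y^2u .\tag{10}$$

Each $g_i$ is convex because $u>0$. Its curvature is at most $\ell$ in $y$ and $O(\omega)$ in the other two parameters, so $\nabla g_i$ is $\ell$-Lipschitz for small $\omega$. Assumption 2 holds at $\tilde\theta=0$ with
$$\delta=\frac{\omega\beta\varepsilon^3}{5\zeta}\min_iu_i .$$

The linear term in (10) creates two oscillations, with frequencies 1 and 2. Through (9), the fast one modulates the LR and feeds energy into the slow one. The term $P$ returns part of that energy to the fast one and limits both amplitudes. The parameter $y$ only serves to make the LMs large at the start.

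### 4.2 Results

The next lemma shows that the oscillation sustains itself. For $c=x+iz\in\mathbb C^2$ with $x,z\in\mathbb R^2$, let
$$F(c)=20z_2Az-\nabla P(x).$$

**Lemma 2.** *There is an absolute constant $\nu>0$ such that for each $\epsilon\in(0,\nu]$ there is a set $\mathcal T\subset\mathbb C^2$ with the following properties.*

*(i) The set $\mathcal T$ contains the ball of radius $\nu$ around $(1,1)$. On $\mathcal T$ we have $|c_1|,|c_2|\le1.3$ and $P(x)\ge2/5$.*

*(ii) If $c\in\mathcal T$, $0<h\le\nu\epsilon$ and $\|e\|\le\nu\epsilon$, then $c+h\big(iAc+\epsilon F(c)+e\big)\in\mathcal T$.*

*Proof.* The proof is given in Section 6.3. $\square$

*Proof of Theorem 3(a).* We use Lemma 2 with $\epsilon=\beta\varepsilon$ and take $\varepsilon<\frac14\min_iu_i$. Terms written $o(\varepsilon)$ or $O(\varepsilon^3)$ depend only on $N$. All other implied constants are independent of $\omega$ and $k$.

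**Step 1: coordinates.** While neither projection is active, $\lambda_k$ stays in the span of $u,v_1,v_2$. For $k\ge1$ write
$$\lambda_k=S_k\big(u+\varepsilon Uz(k)\big),\qquad\theta_k=(\rho x(k),y_k),\qquad c(k)=x(k)+iz(k).$$
Define
$$h_k=\frac\omega{S_k},\qquad\chi_k=\eta_kS_k^2n^2,\qquad G_k=\beta\varepsilon^3\big(P(x(k))-\tfrac15\big)+\frac{\zeta\ell y_k^2}{2\omega}.$$
Substituting (10) into (1) gives
$$x(k+1)=x(k)-h_k\chi_k\big(Az(k)+\beta\varepsilon\nabla P(x(k))\big)-\eta_k\mu\big(x(k)-(1,1)\big),\tag{11}$$
$$S_{k+1}=S_k+\omega G_{k+1},\qquad z(k+1)=\frac{S_k}{S_{k+1}}z(k)+h_{k+1}Ax(k+1),\tag{12}$$
$$y_{k+1}=(1-t_k)y_k+t_k\hat y_k,\qquad t_k=\eta_k(\ell S_k+\mu),\qquad\hat y_k=\frac{\mu}{\omega(\ell S_k+\mu)}.\tag{13}$$

Let $S_*=\zeta\ell/(4\omega^2)$ and $y_*=\omega^{3/4}$. Call $k$ *regular* if
$$c(k)\in\mathcal T,\qquad S_k\ge S_*,\qquad0\le y_k<2/\omega .$$
At a regular index, $h_k=O(\omega^3)$ and $\eta_k\mu=O(\omega)h_k$. By (9) and Assumption 3,
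$$\chi_k=1-20\beta\varepsilon z_2(k)+o(\varepsilon)+o_\omega(1),\tag{14}$$
where $o_\omega(1)\to0$ as $\omega\to0$, uniformly in $k$. In particular, $\chi_k\in[\frac12,2]$. For small $\omega$ we also have
$$\frac{\ell h_k}{2n^2\omega}\le t_k<1,\qquad0\le\hat y_k\le\frac{y_*}2 .\tag{15}$$

Equation (11) gives $x(k+1)=x(k)+O(h_k)$. Hence $P(x(k+1))>1/5$ and $S_{k+1}>S_k$. Then (12) gives $\|z(k+1)\|\le\|z(k)\|+O(h_k)<2$. So the unprojected updates lie in $\Theta$ and in the open orthant, and neither projection is active at a regular index.

**Step 2: launch.** Since $\lambda_0=0$, we have $\theta_1-\theta^\circ=(1-\eta(0)\mu)(\theta_0-\theta^\circ)$. For $\theta_0$ close enough to $\theta^\circ$, it follows that $\lambda_1=\zeta g(\theta_1)>0$, that $S_1\ge S_*$, and that $c(1)=(1,1)+O(\omega)$. Thus the index 1 is regular.

While the indices are regular and $y_k>y_*$, (13) and (15) give $y_{k+1}\le(1-t_k/2)y_k$. The sum of $t_k$ over these steps is therefore $O(\log(1/\omega))$. By (15), the sum of $h_k$ is $O(\omega\log(1/\omega))$.

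By Step 1, $c(k)$ stays within $O(\omega\log(1/\omega))<\nu$ of $(1,1)$ during these steps and at the index following them. So regularity persists. Since $S_k$ grows at most linearly, $\sum_kh_k$ diverges, and this phase must end. We obtain a regular index $k_*$ with $y_{k_*}\le y_*$.

**Step 3: trapping.** Suppose that $k$ is regular and $y_k\le y_*$. Then $0\le y_{k+1}\le y_*$ by (13) and (15), so $G_{k+1}=O(\varepsilon^3)+O(\sqrt\omega)$. Equation (12) becomes
$$z(k+1)=z(k)+h_{k+1}\big(Ax(k+1)-G_{k+1}z(k)\big),\qquad h_{k+1}=h_k(1+O(h_k)).$$
Combining this with (11) and (14) gives
$$c(k+1)=c(k)+h_k\big(iAc(k)+\beta\varepsilon F(c(k))+e_k\big),\qquad\|e_k\|\le o(\varepsilon)+o_\omega(1).$$
Choosing first $\varepsilon$ and then $\omega$ small makes both $\|e_k\|$ and $h_k$ at most $\nu\beta\varepsilon$. Lemma 2(ii) shows that $k+1$ is regular. By induction, all indices $k\ge k_*$ are regular.

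**Step 4: violation.** For every $k\ge1$ we have $P(x(k))\ge2/5$. By (12), $S_K\ge(K-1)\omega\beta\varepsilon^3/5$. Our choice of $\varepsilon$ gives $\lambda_K\ge S_Ku/2$. Since (2) holds with equality, (7) follows. $\square$

### 4.3 Sharpness Verification

*Proof of Theorem 3(b).* Delete the parameter $y$, and start from $x(0)=(1,1)$ and $\lambda_0=S_*u$. The index 0 is regular, so Steps 3 and 4 apply with $y_k\equiv0$.

Now $D^2=32\varepsilon^2/(n^2\zeta)$. For small $\varepsilon$ we have $\omega\varepsilon/\zeta\le B\le5\omega\varepsilon/\zeta$. Hence $\delta/B=O(\varepsilon^2)$, and
$$\frac{\zeta M_NBD^2}{\delta}\le\frac{800M_N}{n^2\beta\min_iu_i}=:C_N .\qquad\square$$

The failure of (3) does not come from overestimating the smoothness constants. Add a fourth parameter $y'\in[-1,1]$ to the problem in part (a). Add $\frac12L_Ry'^2$ to $f$ and $\frac12L_{C_i}y'^2$ to each $g_i$. A run started at $y'=0$ stays there and is otherwise unchanged. With $\ell=\min_iL_{C_i}$, the quantity $L_R+L_C^T\lambda$ is now the exact smoothness constant of $\mathcal L(\cdot,\lambda)$ for every $\lambda\ge0$.

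## 5 Concluding Remarks

On convex, strictly feasible problems with a compact parameter set, an inverse-quadratic LR built from a monotone norm is always feasible on average exactly when $m\le2$ or the norm is Euclidean. Single-constraint experiments, such as those in [1], cannot reveal this distinction. Either rule (8) or condition (6) restores the guarantee.

Our results concern exact gradients and plain dual ascent. They make no claim about *InvLin* or about the PID dual update used in the experiments of [1]. The violation in our example is comparable to the feasibility margin but small relative to $B$. We leave open how large that ratio can be.

## 6 Supplementary Material

### 6.1 Table of Notations

Symbols introduced in Sections 6.2 and 6.3 are local to those sections.

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $\eta,\ \zeta$ | primal and dual LRs | $N$ | norm in the LR |
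| $B$ | maximum of $\lVert g\rVert$ | $M_N$ | Lipschitz constant of $N^2$ on $\mathbb S$ |
| $D$ | diameter of $\Theta$ | $r_k,\ w_k$ | length and direction of $\lambda_k$ |
| $\delta$ | feasibility margin | $p_k$ | dual increment divided by $\zeta$ |

### 6.2 Proof of Theorem 2

Let $\psi=1/N^2$. On $\mathbb S$ it is Lipschitz and bounded away from zero. Fix a nonempty excursion $[k_0,k_1)$, over which all sums below run. Set
$$\tau=\sum\frac1{r_k},\qquad W=\sum\frac{\psi(w_k)w_k}{r_k},\qquad u=\frac W{\|W\|},\qquad\sigma=-\min_{\theta\in\Theta}u^Tg(\theta).$$
Then $\delta\le\sigma\le B$. Constants below do not depend on $\Lambda$ or on the excursion. We write $o(\tau)$ for a term whose ratio to $\tau$ tends to zero as $\Lambda\to\infty$, uniformly over excursions.

Summing (4) at a minimizer of $u^Tg$ gives
$$\sum\frac{\psi(w_k)\,w_k^Tp_k}{r_k}+\sigma\|W\|\le\frac{D^2}2+o(\tau).\tag{16}$$
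Since the $w_k$ are nonnegative unit vectors, $\sigma\|W\|\ge C_0\tau$ for a constant $C_0>0$. We distinguish two cases, using a small constant $\vartheta>0$.

**Case 1: $\min(u_1,u_2)<\vartheta$.** Say $u_2<\vartheta$, and let $e_1=(1,0)$. On $\mathbb S$ we have $\|w-e_1\|\le\sqrt2\,w_2$. Hence, for constants $C_1,C_2$ depending only on $N$,
$$\sum\frac{|\psi(w_k)-\psi(e_1)|}{r_k}\le C_1W_2\le C_2\vartheta\tau .$$
Fix $\vartheta$ so that $C_2B\vartheta\le C_0/2$. Then (16) and (5) give
$$\frac{\psi(e_1)}\zeta\log\frac{r_{k_1}}{r_{k_0}}+\frac{C_0}2\tau\le\frac{D^2}2+o(\tau).$$
For large $\Lambda$, this bounds $r_{k_1}/r_{k_0}$.

**Case 2: $u_1,u_2\ge\vartheta$.** Let $v=(-u_2,u_1)$, and define
$$a_k=u^Tw_k,\quad b_k=v^Tw_k,\quad z_k=\frac{b_k}{a_k},\quad S_k=u^T\lambda_k=a_kr_k,\quad q_k=u^Tp_k .$$
We have $a_k\in[\vartheta,1]$ and $a_k^2+b_k^2=1$. Since $p_k\ge g(\theta_{k+1})$, the definition of $\sigma$ gives
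$$0\le q_k+\sigma\le2B .\tag{17}$$

*Removing the angular motion.* Direct computation gives
$$w_k^Tp_k=\frac{q_k}{a_k}+b_k(v^Tp_k-z_kq_k),\qquad z_{k+1}-z_k=\frac{\zeta(v^Tp_k-z_kq_k)}{S_{k+1}}.$$
Let $\varphi(z)=z/N(u+zv)^2$ on the interval $\{z:u+zv\ge0\}\subset[-1/\vartheta,1/\vartheta]$. It is bounded and Lipschitz there, uniformly in $u$, and $\varphi(z_k)=\psi(w_k)a_kb_k$. The second part of $w_k^Tp_k$ therefore contributes to (16) the amount
$$\frac1\zeta\sum\Big(\varphi(z_k)(z_{k+1}-z_k)+O(r_k^{-2})\Big)=\frac1\zeta\int_{z_{k_0}}^{z_{k_1}}\varphi(z)\,dz+o(\tau)=O(1)+o(\tau).$$
Also $\|W\|=u^TW=\sum\psi(w_k)a_k^2/S_k$. So (16) becomes
$$\sum\frac{\psi(w_k)}{S_k}\big(q_k+\sigma-\sigma b_k^2\big)\le O(1)+o(\tau).\tag{18}$$

*Using the choice of $u$.* Let $n_1=N(1,0)$, $n_2=N(0,1)$ and $\kappa=1/(n_1^2+n_2^2)$. Define
$$Q(w)=\kappa\Big(\frac{w_1}{u_1}-\frac{w_2}{u_2}\Big)\big(n_1^2u_1w_1-n_2^2u_2w_2\big).$$
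Substitute $w_k=a_ku+b_kv$. The first bracket equals $-b_k/(u_1u_2)$. The second equals $(n_1^2u_1^2-n_2^2u_2^2)a_k-u_1u_2b_k/\kappa$. Hence $Q(w_k)-b_k^2$ is a fixed multiple of $a_kb_k$. On the other hand,
$$\sum\frac{\psi(w_k)a_kb_k}{S_k}=v^TW=0 .$$
We may therefore replace $b_k^2$ by $Q(w_k)$ in (18).

*Using the norm.* For $w\in\mathbb S$, the triangle and Cauchy–Schwarz inequalities give $N(w)\le n_1w_1+n_2w_2\le\kappa^{-1/2}$. Thus
$$\psi(w)\ge\kappa,\quad\text{strictly at }w=(1,0)\text{ and }w=(0,1).\tag{19}$$
If both brackets in $Q$ are positive, then $Q(w)\le\kappa n_1^2w_1^2$, strictly when $w_2>0$. If both are negative, then $Q(w)\le\kappa n_2^2w_2^2$, strictly when $w_1>0$. Otherwise $Q(w)\le0$. Monotonicity gives $N(w)\ge\max(n_1w_1,n_2w_2)$. Thus
$$\psi(w)Q(w)\le\kappa,\quad\text{strictly when }w_1,w_2>0 .\tag{20}$$

At least one of (19) and (20) is strict at every $w\in\mathbb S$. By compactness in $(u,w)$, there is a constant $s>0$ with
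$$\max\big(\psi(w)-\kappa,\ \kappa-\psi(w)Q(w)\big)\ge s .$$
Put $\kappa'=\kappa+s\delta/(2B)$. We claim that
$$(\psi(w_k)-\kappa')(q_k+\sigma)+\sigma\big(\kappa-\psi(w_k)Q(w_k)\big)\ge0 .\tag{21}$$
If $\psi(w_k)-\kappa\ge s$, both terms are nonnegative by (17) and (20). Otherwise the second term is at least $s\delta$, while the first is at least $-s\delta$ by (17) and (19). This proves the claim.

Rearranging (21) gives
$$\psi(w_k)\big(q_k+\sigma-\sigma Q(w_k)\big)\ge\kappa'q_k+(\kappa'-\kappa)\sigma .$$
Insert this into (18). Since $S_k\le r_k$ and $\log(S_{k+1}/S_k)=\zeta q_k/S_k+O(r_k^{-2})$, we obtain
$$\frac{\kappa'}\zeta\log\frac{S_{k_1}}{S_{k_0}}+(\kappa'-\kappa)\delta\tau\le O(1)+o(\tau).$$
For large $\Lambda$, this bounds $S_{k_1}/S_{k_0}$. As $\vartheta r_k\le S_k\le r_k$, it also bounds $r_{k_1}/r_{k_0}$.

In both cases the ratio is bounded uniformly over excursions, so the LMs are bounded. $\square$

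### 6.3 Proof of Lemma 2

Give $\mathbb C^2$ its real inner product, and write $\nabla_j=\partial_{x_j}+i\partial_{z_j}$. The field $iAc$ generates the rotations $R_tc=(e^{it}c_1,e^{2it}c_2)$. They preserve the nonnegative polynomial
$$V(c)=\tfrac74|c_2-c_1^2|^2+\tfrac1{12}\big(|c_1|^2-1\big)^2\big(2|c_1|^2+1\big).$$
Its gradient is
$$\nabla_1V=7(c_1^2-c_2)\bar c_1+\big(|c_1|^4-|c_1|^2\big)c_1,\qquad\nabla_2V=\tfrac72(c_2-c_1^2).$$
At a critical point, $c_2=c_1^2$ and $|c_1|\in\{0,1\}$. The only critical values are therefore $0$ and $1/12$.

Let $\mathcal K=\{V\le1/100\}$. On this compact, rotation-invariant set, $|c_2-c_1^2|<0.08$ and $0.75<|c_1|^2<1.2$. Hence $|c_1|,|c_2|\le1.3$, and
$$2x_1^2-x_2=|c_1|^2+\operatorname{Re}(c_1^2-c_2)>0.67 .\tag{22}$$
So $P\ge2/5$ on $\mathcal K$, and the positive part in $P$ is inactive there. We drop it, and treat $F$ as the polynomial field
$$F_1=20z_1z_2-8x_1(2x_1^2-x_2)-\tfrac{16}5x_1^5,\qquad F_2=40z_2^2+2(2x_1^2-x_2).$$

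**The averaged field.** Let $\bar F(c)=\frac1{2\pi}\int_0^{2\pi}R_{-t}F(R_tc)\,dt$. Its $j$-th component is the coefficient of $e^{ijt}$ in $F_j(R_tc)$. Using (22), the relevant coefficients are as follows.

| Function evaluated at $R_tc$ | Harmonic | Coefficient |
|---|---|---|
| $z_1z_2$ | $e^{it}$ | $\frac14\bar c_1c_2$ |
| $x_1(2x_1^2-x_2)$ | $e^{it}$ | $\frac12\lvert c_1\rvert^2c_1+\frac14(c_1^2-c_2)\bar c_1$ |
| $x_1^5$ | $e^{it}$ | $\frac5{16}\lvert c_1\rvert^4c_1$ |
| $z_2^2$ | $e^{2it}$ | $0$ |
| $2x_1^2-x_2$ | $e^{2it}$ | $\frac12(c_1^2-c_2)$ |

Consequently,
$$\bar F_1=7\bar c_1c_2-6|c_1|^2c_1-|c_1|^4c_1=-\nabla_1V,\qquad\bar F_2=c_1^2-c_2=-\tfrac27\nabla_2V .$$
Let $\Gamma=\langle\nabla V,F\rangle$. Since $R_t$ is an isometry preserving $V$, the average of $\Gamma(R_tc)$ over one period is
$$\bar\Gamma=\langle\nabla V,\bar F\rangle=-|\nabla_1V|^2-\tfrac27|\nabla_2V|^2 .$$
The compact shell $\{1/1000\le V\le1/100\}$ contains no critical point of $V$. So $\bar\Gamma\le-s$ on it, for an absolute constant $s>0$.

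**The invariant set.** Define the polynomial
$$V_1(c)=\frac1{2\pi}\int_0^{2\pi}t\,\Gamma(R_tc)\,dt .$$
Integration by parts gives $\langle\nabla V_1,iAc\rangle=\Gamma-\bar\Gamma$. Put
$$V_\epsilon=V-\epsilon V_1,\qquad\mathcal T=\{c\in\mathcal K:V_\epsilon(c)\le1/200\}.$$
Since $V(1,1)=0$ and $\epsilon\le\nu$, property (i) holds for small $\nu$.

For (ii), let $c\in\mathcal T$ and $c^+=c+h(iAc+\epsilon F(c)+e)$. All implied constants below are absolute. We have $V(c)\le1/200+O(\nu)$ and $\|c^+-c\|=O(\nu)$, so $c^+\in\mathcal K$ for small $\nu$.

If $V(c)<1/1000$, then $V_\epsilon(c^+)\le1/1000+O(\nu)\le1/200$. Otherwise $c$ lies in the shell. Taylor's theorem and $\langle\nabla V,iAc\rangle=0$ then give
$$V_\epsilon(c^+)-V_\epsilon(c)=h\Big(\epsilon\Gamma-\epsilon(\Gamma-\bar\Gamma)+O\big(\epsilon^2+\|e\|+h\big)\Big)\le h\epsilon\big(-s+O(\nu)\big)\le0$$
for small $\nu$. In both cases $c^+\in\mathcal T$. $\square$
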